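# Sharp bounds and rigidity for phase retrieval on vector bundles

Claude

*Autonomous unpublished manuscript*

***Abstract*—Favazza, Frank, Freeman, Ghoreishi, King, and Randrianarivony asked how many sections a moving Parseval frame needs in order to do phase retrieval, with and without equal norms. For real bundles of rank $n\ge2$ over $d$-dimensional manifolds, we prove that $2n-1+d$ sections suffice. If the bundle has a nowhere zero section, then $n+d+\max\{n-1,\lfloor d/(n-1)\rfloor+1\}$ equi-norm sections suffice. Both bounds are attained for all $n$ and $d$. For $n\ge3$, we show that $2n$ sections suffice exactly for the sum of a trivial bundle and a pullback of the Möbius line bundle. A nontrivial oriented plane bundle over a closed oriented surface of genus $g$ needs only four sections exactly when its Euler number $e$ satisfies $8\mid e$ and $|e|\le g-1$. It follows that a non-parallelizable sphere $S^n$ needs exactly $2n+1$ vector fields. Equal norms cost no extra sections when $n\ge\max\{3,d\}$ and there is a nowhere zero section. For complex bundles $4n-4+d$ sections suffice, and over closed connected manifolds of even dimension $d\ge4$ one mod 2 characteristic number decides whether all of them are needed.**

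***Index Terms*—Frame theory, moving Parseval frames, phase retrieval, characteristic classes.**

## I. Introduction

Let $H$ be an $n$-dimensional Hilbert space over $\mathbb K=\mathbb R$ or $\mathbb C$. A family $(f_i)_{i=1}^m$ in $H$ is a *frame* if it spans $H$. It is **Parseval** if $\sum_i f_if_i^*$ is the identity, and **equi-norm** if $\|f_i\|$ does not depend on $i$. It does **phase retrieval** if the numbers $|\langle v,f_i\rangle|$ determine each $v\in H$ up to a unimodular scalar. Over $\mathbb R$, phase retrieval is equivalent to the *complement property*: however the family is split in two, one of the parts spans $H$ [1].

We study these notions when the space varies. Throughout, $M$ is a smooth second countable manifold of dimension $d$, possibly with boundary, and $\pi:E\to M$ is a vector bundle of rank $n\ge2$ with an inner product. Sections are continuous.

**Definition 1.** *Sections $(f_i)_{i=1}^m$ of $E$ form a **moving Parseval frame**, are equi-norm, or do phase retrieval, if they have that property in every fiber. The **phase retrieval number** $\operatorname{pr}(E)$ is the least size of a moving Parseval frame for $E$ which does phase retrieval.*

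Adding zero sections gives such a frame of every size $m\ge\operatorname{pr}(E)$.

Moving Parseval frames were studied in [12], [13], [17]. Ballas, Needham, and Shonkwiler [3] showed that $n+d$ sections suffice for orientable real bundles. With Karabatman [2], they treated equi-norm frames for oriented bundles over closed oriented manifolds with $d=n\ge3$. There the Euler class is the only obstruction for $m\ge2n+2$, and one further class appears for $m=2n$. These results do not involve phase retrieval.

Phase retrieval for vector bundles was introduced by Favazza, Frank, Freeman, Ghoreishi, King, and Randrianarivony [10]. They proved that a real bundle has $\operatorname{pr}(E)=2n-1$ exactly when it is trivial. They also showed that the tangent bundles of the Möbius strip and the Klein bottle need four sections, and five if the norms are equal. They then asked which sizes are possible for a given bundle, with and without equal norms.

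We prove the following.

- **Optimal bounds.** Theorems 1 and 4 give the best possible answers to both questions in terms of $n$ and $d$. For tangent bundles of $n$-manifolds, $3n-1$ vector fields suffice, and this is optimal for $n\neq3$.
- **Rigidity.** Theorem 2 classifies the real bundles of rank $n\ge3$ with $\operatorname{pr}(E)\le2n$, over any base. They all come from the Möbius bundle. Theorem 3 classifies the oriented plane bundles with $\operatorname{pr}(E)\le4$. They all come from one flat bundle over a surface of genus nine.
- **Equal norms.** For a real bundle with a nowhere zero section and $n\ge\max\{3,d\}$, the two questions have the same answer (Theorem 4).
- **Complex bundles.** Theorem 5 gives $\operatorname{pr}(E)\le4n-4+2\lfloor d/2\rfloor$. It identifies the bundles which attain this bound over closed connected manifolds of even dimension $d\ge4$.

## II. Phase retrieval for real vector bundles

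We begin with two facts which hold over both fields.

First, the Parseval condition costs nothing. If $(f_i)$ does phase retrieval, then $F=\sum_if_if_i^*$ is invertible in each fiber, and $(F^{-1/2}f_i)$ is a moving Parseval frame which does phase retrieval. Isomorphic bundles are isometric by polar decomposition, so we may take $E$ and its inner product to be smooth. Pulling a bundle back cannot increase $\operatorname{pr}$.

The second fact is the standard general position argument.

**Lemma 1.** *Let $Z\subseteq(\mathbb K^n)^m$ be a $GL_n(\mathbb K)$-invariant semialgebraic set of real codimension greater than $d$. If an open set $O\subseteq E^{\oplus m}$ contains the image of a section, then it contains the image of a smooth section which avoids $Z$ in every fiber.*

*Proof.* Take a smooth section $f$ in $O$ and a smooth bundle surjection $T:M\times\mathbb K^k\to E$. Choose a smooth function $\varepsilon>0$ so that $f^a=(f_i+\varepsilon Ta_i)_{i=1}^m$ stays in $O$ for all $a$ in the unit ball of $(\mathbb K^k)^m$.

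In a local trivialization, $(x,a)\mapsto f^a(x)$ is a submersion in the variable $a$. The pairs with $f^a(x)\in Z$ therefore form a countable union of manifolds of smaller dimension than the ball. Thus almost every $a$ works. □

By Sard's theorem, almost every $f^a$ is also transverse to any given invariant submanifold of $(\mathbb K^n)^m$.

A real family fails the complement property exactly when it lies in a union of two hyperplanes. Pairs of hyperplanes depend on $2n-2$ parameters. Hence the failing families form a closed semialgebraic set $Z_m\subseteq(\mathbb R^n)^m$ with

$$\operatorname{codim}Z_m\ge m-2n+2. \tag{1}$$

For lower bounds, write $\bar w(E)=w(E)^{-1}=\sum_a\bar w_a$ for the dual Stiefel–Whitney class [19]. If $n-1+a$ sections span $E$ over an open set, then $E$ has a complement of rank $a-1$ there, so $\bar w_a$ vanishes on that set. We combine this with the classical cup product argument for open covers.

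**Theorem 1.** *Every real bundle satisfies*

$$2n-1+\max\{a+b:\bar w_a\bar w_b\ne0\}\ \le\ \operatorname{pr}(E)\ \le\ 2n-1+d. \tag{2}$$

*The upper bound is attained over a closed manifold for every $n\ge2$ and $d\ge0$. For $n\ne3$, there is a closed $n$-manifold with $\operatorname{pr}(TM)=3n-1$.*

*Proof.* The upper bound follows from (1) and Lemma 1.

Suppose that $2n-2+a+b$ sections do phase retrieval. Split them into parts of sizes $n-1+a$ and $n-1+b$, and let $U,V$ be the open sets on which the two parts span. The complement property gives $M=U\cup V$. The classes $\bar w_a$ and $\bar w_b$ lift to $H^a(M,U;\mathbb Z_2)$ and $H^b(M,V;\mathbb Z_2)$. Their product lifts to $H^{a+b}(M,U\cup V;\mathbb Z_2)=0$. This proves the lower bound.

Let $\gamma_d$ be the tautological line bundle over $\mathbb RP^d$. The bundle $\gamma_d\oplus\mathbb R^{n-1}$ has $\bar w_d\bar w_0\ne0$, so it attains the upper bound.

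For $M=(\mathbb RP^2)^k$ we have $\bar w(TM)=\prod_{j=1}^k(1+x_j)$, where $x_j$ generates the cohomology of the $j$th factor. Thus $\bar w_k^2\ne0$, which settles even $n$.

The $5$-manifold $W=SU(3)/SO(3)$ has mod 2 cohomology with basis $1,w_2,w_3,w_2w_3$, and $\bar w(TW)=1+w_2+w_3$. On $W\times(\mathbb RP^2)^k$ we get
$$\bar w_{k+2}\bar w_{k+3}=w_2w_3\,x_1^2\cdots x_k^2\ne0,$$
which settles odd $n\ge5$. □

If $E$ is spanned by $k$ sections, then it embeds in $M\times\mathbb R^k$. Projecting a fixed phase retrieval frame for $\mathbb R^k$ onto the fibers gives

$$\operatorname{pr}(E)\le2k-1. \tag{3}$$

## III. Phase retrieval with $2n$ sections

Stiefel–Whitney classes give no information about bundles such as $TS^n$. We now show that the first size beyond $2n-1$ is much more restrictive than (2) suggests. Note that $\gamma_1$ is the Möbius line bundle over the circle $\mathbb RP^1$.

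**Theorem 2.** *Let $E$ be a real bundle of rank $n\ge3$. Then $\operatorname{pr}(E)\le2n$ if and only if $E\cong\theta^*\gamma_1\oplus\mathbb R^{n-1}$ for some continuous map $\theta:M\to\mathbb RP^1$. In particular, a nontrivial orientable bundle has $\operatorname{pr}(E)\ge2n+1$.*

*Proof.* Sufficiency follows by applying Theorem 1 over the circle and pulling back.

Conversely, let $(f_i)_{i=1}^{2n}$ do phase retrieval, and put $L=\bigwedge^nE$. For a set $I$ of $n$ indices, let $[I]$ be the section $\bigwedge_{i\in I}f_i$ of $L$, with the indices in increasing order. The complement property has two consequences: any $n+1$ of the sections span every fiber, and $[I]$ and $[I^c]$ have no common zero.

Let $J=\{1,\dots,n+1\}$ and $\nu_j=(-1)^j[J\setminus\{j\}]$. Then $\nu=(\nu_j)_{j\in J}$ is a nowhere zero section of $L^{\oplus(n+1)}$, and Cramer's rule gives $\sum_j\nu_j\otimes f_j=0$. So there is an exact sequence

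$$0\longrightarrow L^*\xrightarrow{\ \nu\ }M\times\mathbb R^{n+1}\longrightarrow E\longrightarrow0 .$$

Deforming $\nu$ through nowhere zero sections does not change the isomorphism class of the cokernel. We will deform it until only two coordinates remain.

Put $K=\{1,\dots,n\}$ and $R=\{n+2,\dots,2n\}$. Write $\nu=(h_0,\nu')$, where $h_0=(\nu_1,\nu_2,\nu_3)$, and define

$$h_1=\big([\{1\}\cup R],\,[\{2\}\cup R],\,[\{3\}\cup R]\big),\qquad h_2=\big([K^c],\,[K],\,0\big).$$

We claim that the straight line homotopies

$$(h_0,\nu')\ \longrightarrow\ (h_1,\nu')\ \longrightarrow\ (h_2,\nu')\ \longrightarrow\ (h_2,0) \tag{4}$$

have no zeros. This is clear for the last one, as $h_2$ is nowhere zero. For the first two we need only consider a point at which $\nu'=0$. Identify the fiber of $L$ at that point with $\mathbb R$.

There $h_0\ne0$ and $\nu_1f_1+\nu_2f_2+\nu_3f_3=0$. Since $n\ge3$, this forces $[K]=0$, and hence $[K^c]\ne0$. As $R\subseteq K^c$, the vectors $(f_i)_{i\in R}$ span a hyperplane. The $n+1$ vectors indexed by $\{2,3\}\cup R$ span the fiber, so the last two coordinates of $h_1$ are not both zero.

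Wedging the relation among $f_1,f_2,f_3$ with $\bigwedge_{i\in R}f_i$ gives $h_0\cdot h_1=0$. Thus $h_0$ and $h_1$ are linearly independent. Since $h_2$ is a nonzero multiple of $(1,0,0)$, the vectors $h_1$ and $h_2$ are linearly independent as well. This proves the claim.

The last section in (4) embeds $L^*$ in $M\times\mathbb R^2$. Its image defines a map $\theta:M\to\mathbb RP^1$, and its cokernel in $M\times\mathbb R^{n+1}$ is $\theta^*\gamma_1^\perp\oplus\mathbb R^{n-1}$. Rotation by a right angle gives $\gamma_1^\perp\cong\gamma_1$. Finally, if $E$ is orientable then $\theta^*\gamma_1\cong\bigwedge^nE$ is trivial, and so is $E$. □

The conclusion fails in rank two, where a surface takes the place of the circle. We use two classical results about a closed connected oriented surface of genus $g$.

- Kneser [16]: if it has a map of degree $k\ne0$ to such a surface of genus $h\ge2$, then $g-1\ge|k|(h-1)$.
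- Milnor [18]: for $g\ge1$, an oriented plane bundle over it admits a flat linear connection exactly when its Euler number satisfies $|e|\le g-1$.

**Theorem 3.** *Let $\xi$ be the oriented plane bundle of Euler number $8$ over the closed oriented surface of genus $9$. An oriented plane bundle $E$ has $\operatorname{pr}(E)\le4$ if and only if it is a pullback of $\xi$. In that case it admits a flat linear connection. If $M$ is a closed connected oriented surface of genus $g$ and $E$ has Euler number $e$, then*

$$\operatorname{pr}(E)=\begin{cases}3&\text{if }e=0,\\ 4&\text{if }8\mid e\text{ and }0<|e|\le g-1,\\ 5&\text{otherwise.}\end{cases}$$

*Proof.* Let $\Omega\subseteq(\mathbb R^2)^4$ be the set of quadruples which do phase retrieval. These are the quadruples containing three pairwise independent vectors. By (1), $\Omega$ is connected.

The quotient $X=\Omega/GL_2^+(\mathbb R)$ is an open subset of the Grassmannian of oriented planes in $\mathbb R^4$. It carries the oriented bundle $\tau=(\Omega\times\mathbb R^2)/GL_2^+(\mathbb R)$, whose four canonical sections do phase retrieval. Conversely, four such sections of $E$ define a map $M\to X$ which pulls $\tau$ back to $E$. So we must find the homotopy type of $X$ and the class of $\tau$.

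*A surface.* Divide $X$ into strata according to the signs, in $\{+,0,-\}$, of the six determinants $\det(f_i,f_j)$. Form a cell complex $\Sigma$ with

- a vertex for each stratum in which the vectors span four distinct lines;
- an edge for each stratum in which all vectors are nonzero and exactly one pair is parallel;
- a face of type $i$ for each stratum in which $f_i=0$.

A cell $\sigma'$ lies in the closed cell $\sigma$ if it agrees with all the nonzero signs of $\sigma$.

When $f_i=0$, the other three lines cut the punctured plane into six sectors and six rays. These are the possible positions for a nonzero $f_i$, so each face is a hexagon. An edge with $f_i\parallel f_j$ lies in exactly two faces, of types $i$ and $j$. A vertex lies in one face of each type, and in four edges, one for each pair of cyclically adjacent lines. Its link is therefore a circle. Thus $\Sigma$ is a closed surface.

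Orient each face of type $i$ by the counterclockwise rotation of $f_i$. When $f_i\parallel f_j$, rotating $f_i$ and rotating $f_j$ change $\det(f_i,f_j)$ in opposite directions. Hence these orientations fit together.

All eight sign patterns of three pairwise independent vectors occur. So $\Sigma$ has $4\cdot8=32$ faces, $96$ edges, and $48$ vertices, and $\chi(\Sigma)=-16$.

*Comparison with $X$.* For a subcomplex $C$, let $X_C$ be the union of the strata indexed by its cells. For a closed cell $\sigma$, the set $X_\sigma$ is defined by the nonzero signs of $\sigma$, so it is open.

It is also contractible. After relabeling, assume that $f_1,f_2,f_3$ are pairwise independent on the stratum $\sigma$, and fix one triple $(v_1,v_2,v_3)$ with their signs. Each point of $X_\sigma$ has a unique representative

$$(t_1v_1,\ t_2v_2,\ v_3,\ f_4),\qquad t_1,t_2>0, \tag{5}$$

where $f_4$ ranges over a fixed nonempty open convex cone.

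Working up the skeleta, we obtain a map $\varphi:\Sigma\to X$ with $\varphi(\sigma)\subseteq X_\sigma$ for every closed cell. The restriction $C\to X_C$ is a homotopy equivalence when $C$ is a closed cell. The assignment $C\mapsto X_C$ respects unions and intersections. By induction on the number of cells and the gluing lemma for homotopy pushouts, $\varphi$ is a homotopy equivalence. In particular, $\Sigma$ is connected and has genus $9$.

*The Euler number.* The section $f_4$ of $\varphi^*\tau$ can vanish only in the interiors of the eight faces of type $4$. Over such a face, (5) trivializes the bundle. Along its boundary, $f_4$ visits the six sectors in counterclockwise order, and on each edge it stays in the convex cone formed by two adjacent sectors. Its winding number is therefore $1$. So $\varphi^*\tau$ has Euler number $8$, and $\varphi^*\tau\cong\xi$. This proves the first assertion, and Milnor's theorem shows that $\xi$ is flat.

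Over a surface of genus $g$, the pullbacks of $\xi$ are the bundles with $e=8k$, where $k$ is the degree of a map to $\Sigma$. For $k\ne0$, Kneser's theorem requires $g-1\ge8|k|$. Conversely, when this holds we may collapse handles to map onto a connected $|k|$-fold cover of $\Sigma$, which has genus $8|k|+1$. Either sign of the degree can be arranged. Theorem 1 gives $\operatorname{pr}(E)\le5$ in all cases, and $\operatorname{pr}(E)=3$ holds exactly for the trivial bundle [10]. □

Theorem 2 and (3) determine $\operatorname{pr}(E)$ for every real bundle of rank $n\ge3$ which is spanned by $n+1$ sections. This includes the tangent bundles of all immersed hypersurfaces of $\mathbb R^{n+1}$. Theorem 3 covers $S^2$, and the parallelizable spheres are $S^1,S^3,S^7$ [6]. We obtain the following.

**Corollary 1.** *For $n\ge2$, we have $\operatorname{pr}(TS^n)=2n-1$ if $n=3$ or $7$, and $\operatorname{pr}(TS^n)=2n+1$ otherwise.*

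## IV. Equi-norm frames

All bundles in this section are real. The sections of an equi-norm Parseval frame have norm $\sqrt{n/m}$, so $E$ must have a nowhere zero section. We first show how one such section removes all the zeros from a phase retrieval frame.

**Lemma 2.** *Suppose that $E$ has a nowhere zero section $s$, that $m\ge\operatorname{pr}(E)$, and that $m>n+d$. Then $E$ has $m$ nowhere zero sections which do phase retrieval.*

*Proof.* Let $(f_j)_{j=1}^m$ do phase retrieval, and suppose that $f_1,\dots,f_{i-1}$ are nowhere zero. Consider the configurations $(f,s)\in(\mathbb R^n)^{m+1}$ in which $(f_j)_{j\ne i}$ fails phase retrieval and $f_i,s$ are dependent. By (1), they have codimension at least
$$(m-2n+1)+(n-1)=m-n>d.$$
By Lemma 1 we may perturb $(f,s)$ to avoid them, keeping phase retrieval and keeping $s,f_1,\dots,f_{i-1}$ nowhere zero.

Now $f_i$ and $s$ are independent on a neighborhood $U$ of the closed set $C\subseteq M$ where $(f_j)_{j\ne i}$ fails phase retrieval. Choose a continuous $\chi:M\to[0,1]$ which equals $1$ on $C$ and vanishes outside $U$. Replace $f_i$ by the nowhere zero section $\chi f_i+(1-\chi)s$. The family is unchanged on $C$, and off $C$ the other sections already do phase retrieval. Induction on $i$ completes the proof. □

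Call $m$ nonzero vectors in $\mathbb R^n$ *balanced* if every subspace of dimension $0<k<n$ contains fewer than $km/n$ of them. The next lemma is known, in various forms, from Tyler [21], Barthe [5], and Forster [11]. Closely related conditions are used for the topology of equi-norm frames in [2], [7]. We include the argument because we need continuity.

**Lemma 3.** *If $(f_i)_{i=1}^m$ is balanced, then there is a unique positive definite matrix $P$ of determinant one for which the vectors $\sqrt{n/m}\,P^{1/2}f_i/\|P^{1/2}f_i\|$ form a Parseval frame. It depends continuously on $(f_i)$.*

*Proof.* Consider $\Phi(P)=\sum_i\log\langle Pf_i,f_i\rangle$ on the symmetric space of positive definite matrices of determinant one. The geodesics are $P^{1/2}e^{tA}P^{1/2}$, with $A\ne0$ symmetric and traceless. Along such a geodesic, $\Phi=\sum_i\log\langle e^{tA}g_i,g_i\rangle$, where $g_i=P^{1/2}f_i$. This is a convex analytic function of $t$. Differentiating at $t=0$ shows that the required matrices are the critical points of $\Phi$.

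Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $A$, and let $V_k$ be spanned by the first $k$ vectors of a corresponding orthonormal eigenbasis. The slope as $t\to\infty$ is

$$m\lambda_n-\sum_{k<n}(\lambda_{k+1}-\lambda_k)\,\#\{i:g_i\in V_k\}\ >\ m\lambda_n-\frac mn\sum_{k<n}k(\lambda_{k+1}-\lambda_k)=0 .$$

So $\Phi$ tends to infinity along every geodesic ray, and by analyticity it is strictly convex. Its sublevel sets are closed, convex, and contain no ray, so they are compact. Hence $\Phi$ has a unique critical point, its minimum.

On a small sphere about the minimum, $\Phi$ exceeds its value at the center. This persists for nearby families, whose minima then lie inside the sphere by convexity. □

By uniqueness, the construction does not depend on orthonormal coordinates, so it can be applied in every fiber of $E$. It preserves the complement property.

**Theorem 4.** *Let $E$ be a real bundle with a nowhere zero section, and let $m\ge\operatorname{pr}(E)$. Suppose that either*

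*(a) $(n-1)(m-n)>nd$, or*

*(b) $n\ge3$ and $d\le n$.*

*Then $E$ has a moving equi-norm Parseval frame of $m$ sections which does phase retrieval. In particular, it has one whenever*

$$m\ \ge\ n+d+\max\Big\{n-1,\ \Big\lfloor\frac d{n-1}\Big\rfloor+1\Big\}. \tag{6}$$

*For all $n\ge2$ and $d\ge0$, condition (6) is necessary for the bundle $\gamma_d\oplus\mathbb R^{n-1}$ over $\mathbb RP^d$.*

*Proof.* By Lemma 3, it is enough to find sections which are balanced and do phase retrieval.

Assume (a). Then $m>n+d$, so Lemma 2 applies. The families with $\ell\ge km/n$ vectors in a common $k$-dimensional subspace have codimension at least

$$(n-k)(\ell-k)\ \ge\ \frac{k(n-k)(m-n)}n\ \ge\ \frac{(n-1)(m-n)}n\ >\ d .$$

By Lemma 1, a small perturbation makes the sections balanced.

Assume (b). If $m\ge2n+2$, then (a) holds. If $m=2n-1$, then $E$ is trivial, and we apply (a) over a point. If $m=2n$, then Theorem 2 shows that $E$ is a pullback of $\gamma_1\oplus\mathbb R^{n-1}$, and we apply (a) over the circle.

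There remains $m=2n+1$. Lemma 2 still applies. Having three vectors on a line is a condition of codimension $2(n-1)>d$, so we may assume that each line contains at most $2<m/n$ vectors.

Now let $2\le k<n$. If a $k$-dimensional subspace contained $k+3$ vectors, then adding $n-1-k$ others would give $n+2$ vectors which do not span. The remaining $n-1$ vectors cannot span either, contradicting the complement property. So the subspace contains at most $k+2<km/n$ vectors, and the sections are balanced.

Condition (6) says exactly that $m\ge2n-1+d$ and that (a) holds. It is therefore sufficient by Theorem 1.

For necessity, suppose that $(f_i)_{i=1}^m$ is such a frame for $\gamma_d\oplus\mathbb R^{n-1}$. Theorem 1 gives $m\ge2n-1+d$. Since $\bar w_d\ne0$, the first $n-1+d$ sections lie in a hyperplane $V$ of some fiber. If $P_V$ is the orthogonal projection onto $V$, then

$$n-1=\sum_{i=1}^m\|P_Vf_i\|^2\ \ge\ (n-1+d)\frac nm .$$

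Equality would put all the other vectors on the line $V^\perp$, contrary to the complement property. The strict inequality is (a). □

For $n=2$ and $d=1$, condition (6) reads $m\ge5$, in agreement with the Möbius example of [10]. By (b), no such gap occurs for the tangent bundle of a manifold of dimension at least three which has a nowhere zero vector field.

In particular, for odd $n\ne1,3,7$, the least size of an equi-norm Parseval frame on $S^n$ which does phase retrieval is $2n+1$. These spheres have equi-norm Parseval frames of size $2n$ by [2], and Theorem 2 shows that each of those fails phase retrieval somewhere.

## V. Phase retrieval for complex vector bundles

Conca, Edidin, Hering, and Vinzant [8] proved that $4n-4$ generic vectors do phase retrieval for $\mathbb C^n$. By a parity argument they showed that this many are needed when $n=2^k+1$. Fewer can suffice in other dimensions [22], and the minimum for $\mathbb C^4$ is eleven [15]. Topological lower bounds for a single space were given in [14]. We extend the dimension count and the parity obstruction of [8] to bundles. We then show that over a closed connected base of even dimension at least four, parity is the only obstruction to saving a section.

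Say that a Hermitian matrix $A$ *annihilates* $f\in(\mathbb C^n)^m$ if $\langle Af_i,f_i\rangle=0$ for all $i$. Let $\mathcal A$ be the compact set of nonzero Hermitian matrices of rank at most two, modulo real scalars. It has dimension $4n-5$. A family fails phase retrieval exactly when some $[A]\in\mathcal A$ annihilates it [4]. Hence the failing families form a closed semialgebraic set $Z$ of real codimension at least $m-4n+5$.

**Lemma 4.** *Let $d\ge4$ be even and $m=4n-5+d$. There is a $GL_n(\mathbb C)$-invariant, relatively open semialgebraic subset $Z^\circ\subseteq Z$ which is a connected non-orientable submanifold of codimension $d$, such that $Z\setminus Z^\circ$ has codimension greater than $d$. Each family in $Z^\circ$ spans and is annihilated by exactly one element of $\mathcal A$.*

*Proof.* Let $\mathcal A^\circ\subseteq\mathcal A$ consist of the classes with one positive and one negative eigenvalue. This is a connected manifold, open in $\mathcal A$. It is an open subset of an $\mathbb RP^3$-bundle over the simply connected Grassmannian of complex planes, so it is orientable. Its tautological real line bundle $\Lambda$ is nontrivial, because unitary conjugation joins $\operatorname{diag}(1,-1,0,\dots,0)$ to its negative. Put

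$$Q=\{([A],f):[A]\in\mathcal A^\circ,\ \langle Af_i,f_i\rangle=0\text{ and }Af_i\ne0\text{ for all }i\}.$$

This is a bundle over $\mathcal A^\circ$ whose fiber is the $m$th power of the connected hypersurface $\{z\in\mathbb C^n:|z_1|=|z_2|\ne0\}$. So $Q$ is connected and has dimension $2nm-d$. Its normal bundle in $\mathcal A^\circ\times(\mathbb C^n)^m$ is $(\Lambda^*)^{\oplus m}$. Since $m$ is odd and the fibers are connected, $Q$ is non-orientable.

Let $Q^\circ$ consist of the points of $Q$ at which $[A]$ is the only element of $\mathcal A$ annihilating $f$, and at which the projection $([A],f)\mapsto f$ is an immersion. At a point of $Q\setminus Q^\circ$, the family $f$ is annihilated by some $B\notin\mathbb RA$ which either has rank at most two or is tangent at $A$ to the manifold of rank two matrices. The pairs $([A],[B])$ depend on at most $2(4n-5)$ parameters.

A Hermitian form which vanishes on $\{|z_1|=|z_2|\ne0\}$ is a multiple of $|z_1|^2-|z_2|^2$. As this hypersurface is connected and analytic, each pair $([A],[B])$ confines each $f_i$ to a set of codimension at least two. Therefore
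$$\dim(Q\setminus Q^\circ)\le2(4n-5)+2nm-2m=\dim Q-d.$$

By compactness of $\mathcal A$, the set $Q^\circ$ is open and projects diffeomorphically onto a relatively open subset $Z^\circ$ of $Z$. Removing a closed semialgebraic set of codimension at least two preserves connectedness and non-orientability, so $Z^\circ$ has both properties. A non-spanning family is annihilated by a rank one matrix, so it is not in $Z^\circ$.

Finally, a family in $Z\setminus Z^\circ$ comes from $Q\setminus Q^\circ$, or does not span, or has $Af_i=0$ for some $i$ and some annihilating $[A]\in\mathcal A^\circ$. These sets have codimensions at least $2d$, $2(m-n+1)$, and $d+3$, all greater than $d$. □

Suppose that $M$ is closed and $d$ is even. Let $G_2(E)$ be the manifold of complex planes in the fibers of $E$, and let $S$ be its tautological plane bundle. Then $\dim G_2(E)=2N$, where $N=2n-4+d/2$. Define

$$\kappa(E)=c_1(S)^N[G_2(E)]\in\mathbb Z_2 ,$$

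using the mod 2 fundamental class.

**Theorem 5.** *Every complex bundle satisfies $\operatorname{pr}(E)\le4n-4+2\lfloor d/2\rfloor$. Let $d\ge4$ be even.*

*(a) If $M$ is closed and connected, then $\operatorname{pr}(E)=4n-4+d$ if and only if $\kappa(E)\ne0$.*

*(b) Write $2n-3+d/2=2^t+r$ with $0\le r<2^t$. Some rank $n$ bundle over a closed $d$-manifold has $\operatorname{pr}(E)=4n-4+d$ if and only if $r\ge n-2$.*

*Proof.* By cellular approximation, $E$ is pulled back from the union of the Schubert cells of real dimension at most $2\lfloor d/2\rfloor$ in a complex Grassmannian. Apply the proof of Lemma 1 to each cell, with $f=0$, $\varepsilon=1$, and $T$ the orthogonal projection onto the tautological bundle. For $m=4n-4+2\lfloor d/2\rfloor$, almost every parameter $a$ avoids $Z$ over all these cells. This proves the upper bound.

(a) Put $m=4n-5+d=2N+3$. Let $H_0$ be the real rank three bundle of traceless Hermitian operators on $S$. Its projectivization $Y$ is a closed manifold of dimension $m-1$. Let $\Lambda$ be the tautological line bundle of $Y$, and put $u=w_1(\Lambda)$.

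If $S=L_1\oplus L_2$, then $H_0=\mathbb R\oplus(L_1\otimes\overline{L_2})$. The splitting principle gives $w(H_0)=1+c_1(S)$ mod 2, and so $u^3=c_1(S)u$. Hence

$$u^{m-1}[Y]=c_1(S)^Nu^2[Y]=\kappa(E). \tag{7}$$

A moving Parseval frame $f$ of size $m$ defines a section
$$\sigma_f(A)=(\langle Af_i,f_i\rangle)_{i=1}^{m-1}$$
of $(\Lambda^*)^{\oplus(m-1)}$ over $Y$, where $A$ is extended by zero on $S^\perp$. Since $\sum_{i=1}^m\langle Af_i,f_i\rangle=\operatorname{tr}A$, the zeros of $\sigma_f$ are exactly the annihilators of rank at most two. If $\kappa(E)\ne0$, then (7) forces a zero. So $m$ sections cannot do phase retrieval.

Now suppose that $\kappa(E)=0$. Choose a smooth section $f$ of $E^{\oplus m}$ which avoids $Z\setminus Z^\circ$ and is transverse to $Z^\circ$. It spans everywhere and fails phase retrieval at finitely many points. By invariance of $Z$ and $Z^\circ$, we may normalize $f$ to be Parseval.

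Each failure point gives exactly one zero of $\sigma_f$, and this zero is nondegenerate. Indeed, a vector in the kernel of the derivative gives a tangent vector to $Q^\circ$. Its component along $M$ vanishes by transversality, and its remaining component vanishes because $Q^\circ\to Z^\circ$ is an immersion. By (7), the number of failure points is even.

The set $\Omega=(\mathbb C^n)^m\setminus Z$ is simply connected, as $Z$ has codimension $d\ge4$. Since $Z^\circ$ is connected and non-orientable, all small spheres linking it, with either orientation, represent one element $\mu\in\pi_{d-1}(\Omega)$. In particular $2\mu=0$.

Triangulate $M$ so that the failure points lie in the interiors of distinct $d$-simplices. Over the $(d-1)$-skeleton, $f$ is a section of the associated bundle with fiber $\Omega$. Its obstruction cocycle [20] has untwisted coefficients, since $U(n)$ is connected. It equals $\mu$ on an even number of simplices and $0$ on the rest.

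This cocycle is the image, under $1\mapsto\mu$, of a mod 2 cocycle which evaluates to zero on $[M]$. As $M$ is connected, it is a coboundary. Therefore the bundle with fiber $\Omega$ has a global section, and $\operatorname{pr}(E)\le m$.

(b) Write $s_{(a,b)}$ for the Schur polynomial in the Chern roots. We have

$$c_1(S^*)^N=\sum_{0\le b\le N/2}\left(\binom Nb-\binom N{b-1}\right)s_{(N-b,b)}(S^*).$$

The Gysin formula of [9] states that integration over the fibers of $G_2(E)\to M$ sends $s_{(a,b)}(S^*)$ to $s_{(a-n+2,\,b-n+2)}(E^*)$ if $b\ge n-2$, and to zero otherwise. Thus, mod 2,

$$\kappa(E)=\sum_{0\le\beta\le d/4}\binom{N+1}{n-2+\beta}\,s_{(d/2-\beta,\,\beta)}(E^*)[M]. \tag{8}$$

Here $N+1=2^t+r$. By Lucas' theorem, the largest $b\le N/2$ with $\binom{N+1}b$ odd is $b=r$. If $r<n-2$, then every coefficient in (8) is even, and (a) applies on each component of $M$.

If $r\ge n-2$, let $\beta$ be the least index whose coefficient in (8) is odd. Take $M=\mathbb CP^{d/2-\beta}\times\mathbb CP^\beta$, with hyperplane classes $y,z$. Let $E$ be the sum of the two tautological line bundles and $\mathbb C^{n-2}$. Then
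$$s_{(d/2-\beta',\,\beta')}(E^*)=\sum_{j=\beta'}^{d/2-\beta'}y^{d/2-j}z^j$$
evaluates to $1$ for $\beta'=\beta$ and to $0$ for $\beta'>\beta$. So $\kappa(E)=1$. □

For fixed $n$, the condition in (b) fails for at most $n-2$ values of $d$ for each $t$. Thus, although the count $4n-4$ is not always optimal for a single space, the count $4n-4+d$ is optimal for a set of density one among the even dimensions $d$.

These results do not determine $\operatorname{pr}(E)$ for every individual bundle. In the real case, the first class left open consists of the bundles with $\operatorname{pr}(E)\le2n+1$. In the complex case, it remains to find how many sections can be saved when $\kappa(E)=0$.
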